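\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dconv}{\Longrightarrow}

\begin{document}

\title[A first moment proof of the CLT for the target hitting time]
{A first moment proof of the Central Limit Theorem for the average target hitting time on a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\"owe and Terveer showed that the average target hitting time of simple random walk on an Erd\H{o}s-R\'enyi graph $\mathcal G(n,p)$ obeys a Central Limit Theorem (CLT). We give a short, self-contained proof, valid when $np\ge 40\log n$ and $n(1-p)\to\infty$, a range which contains theirs. It uses no eigenvalues, no expansion or mixing estimates and no Chernoff bounds. The error term is non-negative, and its mean is bounded by means of Foster's identity for effective resistances.
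\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be an Erd\H{o}s-R\'enyi graph $\mathcal G(n,p)$ on $V=\{1,\dots,n\}$, so that each pair of distinct vertices is an edge with probability $p=p_n$, independently of the other pairs. Write $m=|E|$, and $d_i$ for the degree of $i$. Our assumptions on $p$ are
\begin{equation}\label{eq:lower}
np\ge 40\log n
\end{equation}
for all large $n$, and
\begin{equation}\label{eq:upper}
n(1-p)\to\infty .
\end{equation}

Simple random walk on $G$ moves in each step to a uniformly chosen neighbour. If $G$ is connected, its invariant distribution is $\pi_i=d_i/(2m)$. Let $H_{ij}$ be the expected number of steps it needs to get from $i$ to $j$, with $H_{jj}=0$. The \emph{average target hitting time} of $j$ is
\begin{equation}\label{eq:defH}
H_j:=\sum_{i\in V}\pi_iH_{ij}.
\end{equation}
This is a function of the graph and hence a random variable. On disconnected graphs we put $H_j:=0$. The convention plays no role, since we will see that under \eqref{eq:lower} such graphs have probability at most $1/n$.

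The Law of Large Numbers $H_j=n(1+o(1))$ was predicted in \cite{SRB05} and proved by L\"owe and Torres \cite{LT14} for sufficiently dense graphs. L\"owe and Terveer \cite{LT25} obtained the corresponding CLT, assuming $(\log n)^{6\xi}/(np)\to0$ for some $\xi>1$ and $p\le\overline p<1$. They start from the spectral formula for $H_j$ in \cite{Lov96} and control the eigenvalues by appealing to the random matrix theory of \cite{EKYY13}. A quicker route is offered by the inequality
\[
\Bigl|\frac{H_{ij}}{2m}-\frac1{d_j}\Bigr|\le \frac{2}{d_{\min}^2}\Bigl(\frac1{1-\lambda_2}+1\Bigr),\qquad i\ne j,
\]
of von Luxburg, Radl and Hein \cite{LRH14}. It holds on connected non-bipartite graphs, with $d_{\min}$ the minimal degree and $\lambda_2$ the second eigenvalue of the walk. The work then lies in bounding the spectral gap $1-\lambda_2$ of the random graph, for which see e.g.\ \cite{HKP}. Ottolini and Steinerberger \cite{OS} found much finer expansions of $H_{ij}$ for constant $p$ and deduced a CLT from them, and Granet, Joos and Schrodt \cite{GJS} extended these expansions to certain $p$ depending on $n$. Both papers again use spectral estimates. Sylvester \cite{Syl21} used effective resistances to obtain expectation and concentration results for hitting times on connected graphs with $np<n^{1/10}$.

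The purpose of this note is to show that the CLT needs no information on the spectrum or the expansion of $G$. We prove the following statement, whose hypotheses are implied by those of \cite{LT25}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:lower} and \eqref{eq:upper}. Then, for every fixed vertex $j$, as $n\to\infty$,
\[
\sqrt{\frac{p}{n(1-p)}}\,\bigl(H_j-n\bigr)\dconv\mathcal N(0,1),
\]
where $\dconv$ stands for convergence in distribution.
\end{thm}

The proof rests on one observation: \emph{a lower bound for $d_jH_j$ that holds on every connected graph is almost attained in expectation}. In Section \ref{sec:electrical} we recall this bound, $d_jH_j\ge 2m-2d_j$, and express $\sum_jd_jH_j$ through effective resistances. By Foster's identity, the resistances across the edges of a connected graph add up to $n-1$. In $\mathcal G(n,p)$ an edge is just a typical pair of vertices with one resistor added, so the identity also bounds the resistance of a typical pair, and with the correct constant. This is the content of Section \ref{sec:resistance}. It follows in Section \ref{sec:remainder} that, outside an event of small probability, the slack in the lower bound has mean $O(n)$. In Section \ref{sec:final}, Markov's inequality reduces the theorem to the CLT for the binomial variable $d_j$, which is the only limit theorem we use.

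The facts in Section \ref{sec:electrical} are classical, and we include their short proofs. The first half of Lemma \ref{lem:sampling} is a graph version of the argument by which Cohen, Lee, Musco, Musco, Peng and Sidford \cite[Theorem 1]{CLMMPS} estimate leverage scores from a uniform sample. Its second half uses the standard device of multi-round exposure. The last step, from $H_j\approx 2m/d_j$ to the CLT, is as in \cite[Section 2.8]{OS}. Our contribution is the first moment argument that combines these ingredients and replaces the spectral gap. We make no claim of novelty for the wider range of $p$, and we have not optimized constants. Unlike the spectral approach, our argument does not give error bounds that hold for all targets simultaneously.

Throughout, $u\sim v$ means $\{u,v\}\in E$, and $\log$ is the natural logarithm. The symbols $\P$ and $\E$ refer to the random graph, and $\E[Y;A]$ is the expectation of $Y$ times the indicator of $A$.

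\section{Electrical representation of the hitting times}\label{sec:electrical}

In this section the graph is deterministic. For $f,g:V\to\R$ let
\[
\En(f,g):=\sum_{\{u,v\}\in E}\bigl(f(u)-f(v)\bigr)\bigl(g(u)-g(v)\bigr)
=\sum_{u\in V}f(u)\sum_{v\sim u}\bigl(g(u)-g(v)\bigr).
\]
The effective conductance and the effective resistance between $u\neq v$ are
\[
C_{uv}:=\inf\bigl\{\En(f,f): f(u)-f(v)=1\bigr\},\qquad R_{uv}:=1/C_{uv}\in(0,\infty].
\]
If $u$ and $v$ lie in different components, then $R_{uv}=\infty$. Otherwise $R_{uv}$ depends only on their common component. Two further properties can be read off from the definition. Adding edges never increases $R_{uv}$, and adding the edge $\{u,v\}$ itself increases $C_{uv}$ by exactly $1$.

Part (a) of the next proposition appears in \cite{LT14}. Part (b) is a form of the commute time identity of \cite{CRRST}. Part (c) is Foster's identity \cite{Fos49}; for its derivation from hitting times, cf.\ \cite{Tet91}.

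\begin{prop}\label{prop:det}
On every connected graph with $n\ge2$ vertices and $m$ edges,
\begin{enumerate}
\item[(a)] $d_jH_j\ge 2m-2d_j$ for all $j\in V$,
\item[(b)] $\sum_{j\in V}d_jH_j=\sum_{u<v}d_ud_vR_{uv}$,
\item[(c)] $\sum_{\{u,v\}\in E}R_{uv}=n-1$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $h_j(u):=H_{uj}$. Conditioning on the first step of the walk gives $\sum_{v\sim u}(h_j(u)-h_j(v))=d_u$ for $u\ne j$. The left hand sides add up to zero over all $u\in V$, so the one for $u=j$ equals $d_j-2m$. Hence, for every $f$,
\begin{equation}\label{eq:basic}
\sum_{i\sim j}H_{ij}=2m-d_j\qquad\text{and}\qquad \En(f,h_j)=\sum_{u\in V}d_uf(u)-2mf(j).
\end{equation}
Take $f=h_j$, keep only the edges at $j$, and apply the Cauchy-Schwarz inequality:
\[
2mH_j=\En(h_j,h_j)\ge\sum_{i\sim j}H_{ij}^2\ge\frac{(2m-d_j)^2}{d_j}\ge\frac{2m(2m-2d_j)}{d_j}.
\]
This is (a).

Next let $u\ne v$, $\kappa:=H_{uv}+H_{vu}$ and $g:=(h_v-h_u)/\kappa$, so that $g(u)-g(v)=1$. By \eqref{eq:basic}, every $f$ with $f(u)-f(v)=1$ satisfies $\En(f,g)=2m/\kappa=\En(g,g)$, and therefore $\En(f,f)=\En(g,g)+\En(f-g,f-g)\ge\En(g,g)$. Thus $C_{uv}=2m/\kappa$, that is,
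\begin{equation}\label{eq:commute}
H_{uv}+H_{vu}=2mR_{uv}.
\end{equation}
Multiplying \eqref{eq:commute} by $d_ud_v/(2m)$ and summing over $u<v$ gives (b). Summing \eqref{eq:commute} over the edges and using \eqref{eq:basic} gives
\[
2m\sum_{\{u,v\}\in E}R_{uv}=\sum_{j\in V}\sum_{i\sim j}H_{ij}=\sum_{j\in V}(2m-d_j)=2m(n-1),
\]
which is (c).
\end{proof}

\section{The resistance between two typical vertices}\label{sec:resistance}

We return to $G\sim\mathcal G(n,p)$ with $n\ge2$. All that we need to know about its resistances is contained in the following proposition.

\begin{prop}\label{prop:resistance}
Under \eqref{eq:lower},
\[
\P(R_{12}>1)\le\frac{2}{n^{3}}\qquad\text{and}\qquad
\E\bigl[\min(R_{12},1)\bigr]\le\frac{2}{np}+\frac{384}{(np)^2}.
\]
\end{prop}

We first consider the resistance obtained by placing one extra unit resistor between the vertices $1$ and $2$, namely
\[
r=r(G):=\frac{1}{1+C_{12}}\in(0,1].
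\]
Like $R_{12}$, it cannot increase when edges are added.

\begin{lem}\label{lem:sampling}
For all $p\in(0,1]$ and all integers $k\ge0$,
\[
\E[r]\le\frac{2}{np}\qquad\text{and}\qquad \P\Bigl(r>\frac{4k}{np}\Bigr)\le 2^{-k}.
\]
\end{lem}

\begin{proof}
Let $G^+$ be $G$ with the edge $\{1,2\}$ added, if it is absent. Then $C_{12}(G^+)\le 1+C_{12}(G)$, so $r(G)\le R_{12}(G^+)$. Moreover, $G^+$ is distributed as $G$ conditioned on $1\sim2$. By symmetry and Proposition \ref{prop:det}(c), applied to each component,
\[
\binom n2\,p\;\E\bigl[R_{12}(G^+)\bigr]=\E\Bigl[\sum_{\{u,v\}\in E}R_{uv}\Bigr]\le n-1 .
\]
This proves the first claim.

For the second we may assume $k\ge1$. The union of $k$ independent copies $G_1,\dots,G_k$ of $\mathcal G(n,p/k)$ is an Erd\H{o}s-R\'enyi graph with edge probability $1-(1-p/k)^k\le p$. We can therefore realize $G$ so that it contains all of them, and then $r(G)\le\min_l r(G_l)$. By the first claim, $\E[r(G_l)]\le 2k/(np)$. By Markov's inequality, each of the $k$ independent events $\{r(G_l)>4k/(np)\}$ has probability at most $1/2$, and the claim follows.
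\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:resistance}]
We have $R_{12}>1$ if and only if $r>1/2$. Lemma \ref{lem:sampling} with $k=\lfloor np/8\rfloor$ thus gives
\[
\P(R_{12}>1)\le 2\cdot2^{-np/8}\le 2n^{-5\log 2}\le 2n^{-3}.
\]
For the expectation, note that $\min(R_{12},1)\le r+2r^2$. Indeed, for $r\le1/2$ we have $R_{12}=r+r^2/(1-r)\le r+2r^2$, while for $r>1/2$ we have $r+2r^2>1$. It remains to use Lemma \ref{lem:sampling} again, which gives $\E[r]\le2/(np)$ and
\[
\E[r^2]\le\sum_{k\ge0}\Bigl(\frac{4(k+1)}{np}\Bigr)^2\,2^{-k}=\frac{192}{(np)^2}.\qedhere
\]
\end{proof}

\section{Negligibility of the remainder}\label{sec:remainder}

Define the remainder and the event
\[
Z_j:=d_jH_j-2m+2d_j,\qquad \Omega:=\{R_{uv}\le1\text{ for all }u\ne v\}.
\]
On $\Omega$ the graph is connected, and so $Z_j\ge0$ by Proposition \ref{prop:det}(a).

\begin{prop}\label{prop:remainder}
Under \eqref{eq:lower}, $\P(\Omega^c)\le 1/n$ and $\E[Z_j;\Omega]\le195\,n$ for every $j$.
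\end{prop}

\begin{proof}
The first bound follows from Proposition \ref{prop:resistance} by a union bound over the $\binom n2$ pairs.

For the second, put $\varphi(G):=\min(R_{12},1)$. Since $\Omega$ is invariant under relabelling the vertices, Proposition \ref{prop:det}(b) yields
\[
\E[d_jH_j;\Omega]=\frac1n\binom n2\E[d_1d_2R_{12};\Omega]\le\frac{n-1}{2}\,\E[d_1d_2\,\varphi].
\]
Adding edges increases $d_1d_2$ and decreases $\varphi$, so
\[
\E[d_1d_2\,\varphi]\le\E[d_1d_2]\,\E[\varphi].
\]
This is an instance of Harris' inequality \cite{Har60}, but it can be seen directly. Write $d_1d_2=\sum_{e\ni1}\sum_{e'\ni2}a_ea_{e'}$, where $a_e$ is the indicator of $e\in E$. Conditioning on $a_e=a_{e'}=1$ amounts to adding $e$ and $e'$ to $G$, whence $\E[a_ea_{e'}\varphi]\le\E[a_ea_{e'}]\,\E[\varphi]$ for each term.

Now $\E[d_1d_2]=(n-1)^2p^2+p(1-p)\le(np)^2$, as $np\ge1$. With Proposition \ref{prop:resistance} we arrive at
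\[
\E[d_jH_j;\Omega]\le\frac{n-1}{2}\,(np)^2\Bigl(\frac2{np}+\frac{384}{(np)^2}\Bigr)\le n(n-1)p+192\,n .
\]
The leading term is exactly $\E[2m]$, and it cancels against
\[
\E[2m;\Omega]\ge \E[2m]-n^2\,\P(\Omega^c)\ge n(n-1)p-n .
\]
Since $2d_j\le2n$, we conclude that $\E[Z_j;\Omega]\le192n+n+2n$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:final}

Let $\sigma:=\sqrt{np(1-p)}$. By \eqref{eq:lower} and \eqref{eq:upper}, $\sigma^2\ge\frac12\min(np,n(1-p))\to\infty$. The definition of $Z_j$ and the identity $\E[2m]=n\,\E[d_j]$ give
\begin{equation}\label{eq:final}
\frac{d_j}{np}\sqrt{\frac{p}{n(1-p)}}\,(H_j-n)
=-\frac{d_j-\E[d_j]}{\sigma}+\frac{Z_j-2d_j+(2m-\E[2m])}{n\sigma}.
\end{equation}
The last fraction tends to $0$ in probability. Indeed, $d_j\le n$, the variance of $2m$ is $2n(n-1)p(1-p)\le n^2$, and Proposition \ref{prop:remainder} together with Markov's inequality shows that for every $\varepsilon>0$
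\[
\P\bigl(|Z_j|>\varepsilon n\sigma\bigr)\le\frac1n+\frac{195}{\varepsilon\sigma}\longrightarrow0 .
\]
The degree $d_j$ is binomial with parameters $n-1$ and $p$, and its variance is $(1-1/n)\sigma^2\to\infty$. Hence $(d_j-\E[d_j])/\sigma\dconv\mathcal N(0,1)$ by the CLT for the binomial distribution, and $d_j/(np)\to1$ in probability by Chebyshev's inequality. The theorem now follows from \eqref{eq:final}, Slutsky's theorem and the symmetry of the normal distribution.\qed

\end{document}
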